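# Nearly Optimal Estimation from Paired Comparisons with an Unknown and Irregular Comparison Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Each pair among $I$ items is compared once, and item $i$ beats item $j$ with probability $F(\mu_i-\mu_j)$. Neither the merits $\mu_i$ nor the comparison function $F$ is known. Oliveira, Ailon and Davidov (2018) fit this model in polynomial time, with risk of order $\log^2 I/I$, when $F^{-1}$ is a polynomial whose slope is bounded above and below. We remove the polynomial form and both slope bounds. A single polynomial-time procedure, without tuning parameters, returns merits and a comparison function with two guarantees. Its risk is at most $C\log^2 I/I$, with $C$ universal, for every unimodal $F$ and all merits. Its risk is $O(\log^{3/2}I/I)$ for $F$ of any shape, possibly discontinuous, when the merits are spread like a sample from a symmetric log-concave density. Under the original slope bounds, a second procedure attains the exact minimax order $1/I$.

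**Keywords:** linear stochastic transitivity, statistical ranking, linear programming, confidence bands, minimax rates

## 1. Introduction

Rankings in sports, product testing and machine learning are often inferred from comparisons of two items at a time. We study a round robin among $I\ge4$ items. The outcomes $Y_{ij}\in\{0,1\}$, $i<j$, are independent with means $p_{ij}$, and we set $Y_{ji}=1-Y_{ij}$ and $Y_{ii}=1/2$. The matrix $\boldsymbol P=[p_{ij}]$ satisfies linear stochastic transitivity (LST) if

$$p_{ij}=F(\mu_i-\mu_j),\tag{1}$$

where $F:\mathbb R\to[0,1]$ is nondecreasing and $F(x)+F(-x)=1$. We abbreviate this as $\boldsymbol P=F(\Delta\boldsymbol\mu)$. The risk of an estimator $\boldsymbol P^*$ is $I^{-2}\mathbb E\|\boldsymbol P^*-\boldsymbol P\|^2$, where $\|\cdot\|$ is the Frobenius or Euclidean norm.

The Bradley-Terry-Luce (BTL) and Thurstone models fix $F$ in advance. The PolyRank method of Oliveira et al. (2018) estimates it. They assume that $F$ is $L$-Lipschitz and that $F^{-1}$ is a polynomial on $[0,1/2]$ with coefficients bounded by $U$. Their Theorem 4 shows that turning a pilot estimate into an LST matrix multiplies its error by at most $1+4LU$. Their Theorem 9 then gives an LST estimator with

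$$I^{-2}\,\mathbb E\|\boldsymbol P^*-\boldsymbol P\|^2\le C(L,U)\,\frac{\log^2I}{I}.\tag{2}$$

The pilot is that of Chatterjee and Mukherjee (2019). Its risk is $O((\kappa^2\log I+\log^2I)/I)$, where $\kappa$ is the ratio of the largest to the smallest slope of $F$ over the range of merit differences. Both steps fail when $F$ has a jump or a flat piece, and both deteriorate as the merits spread out. More recently, Yamasaki (2026) proposed fitting $F$ by isotonic regression.

Without slope bounds one can use methods for the larger strong stochastic transitivity (SST) model. Its minimax rate is $1/I$ up to logarithms (Shah et al., 2017), but the known efficient methods are slower. Mao et al. (2020) reach $I^{-3/4+o(1)}$, and Liu and Moitra (2020) and Pilliat et al. (2024) reach $I^{-5/6+o(1)}$, in sampling schemes that allow repeated comparisons. These methods return neither merits nor a comparison function. Faster rates are known for noisy sorting (Braverman and Mossel, 2008; Mao et al., 2018), for matrices with a bounded number of distinct values (Graf et al., 2024), and for very smooth kernels (Xu, 2018).

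**Our Contribution.** We improve (2) in three ways.

1. The bound holds with a universal constant for every unimodal $F$ and arbitrary merits. It extends to a larger family that contains the PolyRank family (Theorem 5(a)).
2. For well-spread merits, no condition on the shape or smoothness of $F$ is needed, and the rate is $\log^{3/2}I/I$ (Theorem 5(b)).
3. Under two-sided slope bounds the logarithms disappear (Theorem 6).

All our estimators run in polynomial time and have the form (1). For the first two families, the best earlier polynomial-time guarantee known to us is the SST rate $I^{-5/6+o(1)}$.

Several ingredients are borrowed. Refining a ranking in stages is due to Mao et al. (2018), comparing rows on blocks of columns to Mao et al. (2020), and using data-driven weights to Liu and Moitra (2020) and Pilliat et al. (2024). Sample splitting plays a related role in the seriation method of Issartel et al. (2024). Confidence bands from local averages are classical (Dümbgen, 2003), as is representing ordered differences by linear inequalities (Scott, 1964). Our main step is to show that the difference structure in (1) makes a recursively built band narrow enough to give the rate $1/I$ up to logarithms.

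## 2. Formulation and Estimation

**Formulation: Two Nonparametric Families.** Put $\ell=\log I$, $z=3\sqrt\ell$ and $R=\max_i\mu_i-\min_i\mu_i$. For an interval $J$, let $n(J)$ be the number of items with merit in $J$, and let $n_S(J)$ be the number of these in a set $S$. We need only one of the following two assumptions.

$\mathrm A_S(\kappa)$ *(Shape Assumption): There is an odd nondecreasing function $G$, concave on $[0,\infty)$, such that*
$$G(y)-G(x)\le F(y)-F(x)\le\kappa\,(G(y)-G(x))\qquad\text{for }-R\le x\le y\le R.$$

Every symmetric unimodal distribution, with or without an atom at zero, satisfies $\mathrm A_S(1)$ for all merits: take $G=F-1/2$. A function in the PolyRank family has support $[-1,1]$ and slope between $1/(4U)$ and $L$ there. It satisfies $\mathrm A_S(4LU)$ with $G(x)=\min(x,1)/(4U)$ for $x\ge0$.

$\mathrm A_D(K)$ *(Dispersion Assumption): After a common shift of the merits, there is a symmetric log-concave density $g$, with upper quartile $x_0$, such that $F(x_0)\ge1/2+1/K$ and, for every interval $J$,*
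$$\frac IK\int_Jg-K\ell\ \le\ n(J)\ \le\ KI\int_Jg+K\ell .$$

Here the only requirement on $F$ is that it is not almost constant on the scale of the merits.

**Solution via Linear Programming.** A *band* is a matrix $\boldsymbol Q=[q_{ij}]$ with entries in $[0,1]$ and diagonal $1/2$. It *contains* $\boldsymbol P$ if $1-q_{ji}\le p_{ij}\le q_{ij}$ for all $i,j$. Its *width* is the matrix $\boldsymbol W$ with $W_{ij}=q_{ij}+q_{ji}-1$.

**Theorem 1** *A band contains an LST matrix if and only if some $\boldsymbol x\in\mathbb R^I$ satisfies*
$$(x_i-x_j)-(x_k-x_l)\ge1\quad\text{whenever}\quad1-q_{ji}>q_{kl}.\tag{3}$$
*From any solution one can compute in polynomial time a continuous, piecewise linear, symmetric distribution function $\hat F$ such that the band contains $\hat F(\Delta\boldsymbol x)$.*

It therefore suffices to find a narrow band that contains $\boldsymbol P$.

**Constructing the Band.** Give each item an independent uniform word of length $\lceil\log_3I\rceil$ over three letters. The items whose words share a given prefix of length $t$ form a *node* of depth $t$. Each node $V$ receives a list of its items, intended to run from weakest to strongest, and a band $\boldsymbol Q^V$ on $V\times V$ with width $\boldsymbol W^V$. Both depend only on comparisons inside $V$. A leaf is listed by index and has $q_{ij}=1$ for $i\ne j$.

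Let $H$ be a child of $V$ and put $E=V\setminus H$. The items of $H$ serve as judges for those of $E$. We use two kinds of weight vectors $\boldsymbol w\in[0,1]^H$:

- the indicators of blocks of consecutive items in the list of $H$;
- for each $l,l'\in H$, the vector $w_m=(q^H_{l'm}+q^H_{ml}-1)_+$.

For $i,j\in E$, write $i\prec_Hj$ if at least one of these vectors satisfies
$$\sum_{m\in H}w_m(Y_{jm}-Y_{im})>z\|\boldsymbol w\|.\tag{4}$$
The list of $V$ is chosen, by a fixed rule, to be compatible with the three relations $\prec_H$. Whenever no compatible list exists, we list by index.

Let $\bar Y(S,T)$ be the average of $\boldsymbol Y$ over $S\times T$. For $i,j,k,k'\in E$, consider
$$\bar Y(S,T)+\frac z{\sqrt{|S||T|}},\qquad
\begin{aligned}S&=\{i\}\cup\{u:i\prec_Hu\prec_Hk\},\\ T&=\{j\}\cup\{v:k'\prec_Hv\prec_Hj\}.\end{aligned}\tag{5}$$
For $i\ne j$, let $q^V_{ij}$ be the minimum of $1$ and of (5) over all $k,k'$ and all children $H$ containing neither $i$ nor $j$. There is always such a child. We write $\boldsymbol Q$ and $\boldsymbol W$ for the band and width at the root.

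At the root we add further bounds, indexed by $\gamma\ge1$. For each child $H$, list $E$ as $\pi(1),\pi(2),\dots$ compatibly with $\prec_H$ alone. For positions $a\ne b$ and integers $1\le s\le|a-b|/4$, consider
$$\bar Y(S,T)+\frac zs+\frac\gamma{\sqrt{|a-b|}},\qquad
\begin{aligned}S&=\{\pi(a),\dots,\pi(a+s-1)\},\\ T&=\{\pi(b-s+1),\dots,\pi(b)\},\end{aligned}\tag{6}$$
whenever these sets are defined. The band $\boldsymbol Q^\gamma$ is obtained by replacing each $q_{\pi(a)\pi(b)}$ with its minimum with all the bounds (6). These bands grow with $\gamma$, and $\boldsymbol Q^\gamma=\boldsymbol Q$ once $\gamma\ge\sqrt I$.

> **Algorithm: BandRank**
>
> **Input:** the matrix $\boldsymbol Y$.
>
> 1. *Recursion:* compute the lists and bands from the leaves to the root.
> 2. *Merit Estimation:* find the first $\gamma\in\{1,2,4,\dots\}$ for which (3) is feasible for $\boldsymbol Q^\gamma$, and let $\hat{\boldsymbol\mu}$ be a solution.
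> 3. *Functional Estimation:* compute $\hat F$ by Theorem 1.
>
> **Output:** $\hat{\boldsymbol\mu}$, $\hat F$ and $\boldsymbol P^*=\hat F(\Delta\hat{\boldsymbol\mu})$. If (3) is infeasible even for $\boldsymbol Q$, return equal merits and any $\hat F$.

**Remark 1** Direct evaluation of (4)–(6) takes $O(I^6\log I)$ arithmetic operations. Step 2 solves $O(\log I)$ linear programs, each with $I$ variables, at most $I^4$ constraints and small integer coefficients. The algorithm uses none of $\kappa$, $K$, $G$ and $g$.

## 3. Sensitivity Analysis

The results of this section are deterministic. We call a run of BandRank *regular* if the following hold.

- Replacing $\boldsymbol Y$ by $\boldsymbol P$, with the weights and sets held fixed, changes each sum in (4) by at most $z\|\boldsymbol w\|$ and each average in (5) and (6) by at most $z/\sqrt{|S||T|}$.
- For every node $V$ of depth $t$ and every interval $J$,
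$$\tfrac12\,3^{-t}n(J)-8\ell\le n_V(J)\le2\cdot3^{-t}n(J)+8\ell.\tag{7}$$

### 3.1. General Case

**Theorem 2** *Under (1), in a regular run, $i\prec_Hj$ implies $\mu_i<\mu_j$, and every $\boldsymbol Q^V$ contains the corresponding submatrix of $\boldsymbol P$. Moreover, $|p^*_{ij}-p_{ij}|\le W_{ij}$ for all $i,j$.*

This error bound is observable and needs neither assumption. The assumptions are used to show that the bands are narrow.

### 3.2. Unimodal Comparison Functions

**Theorem 3** *There are universal constants $C_0,C$ such that, under $\mathrm A_S(\kappa)$, in a regular run and for every $\gamma\ge C_0\kappa z$, the band $\boldsymbol Q^\gamma$ contains $\boldsymbol P$ and its width satisfies $\|\boldsymbol W^\gamma\|^2\le C\gamma^2I\log I$.*

Under unimodality, the judges that best separate two items form an interval of merits. The list of $H$ may mix this interval with many other judges. The proof shows that this happens only when those judges separate the two items almost as well.

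### 3.3. Arbitrary Comparison Functions

**Theorem 4** *Under $\mathrm A_D(K)$, in a regular run, $\|\boldsymbol W\|^2\le C_KI\log^{3/2}I$, where $C_K$ depends only on $K$.*

The entry $p_{ij}$ is uncertain because the positions of both $i$ and $j$ are uncertain. By (1), the two uncertainties act on the same argument of $F$, so the error can be charged to the larger one. The second kind of weights then bounds the squared error of a row by *unsquared* row widths from the previous level. This makes the recursion contract.

## 4. Convergence and Concentration

The weights and sets used at each step are independent of the outcomes to which they are applied. Runs are therefore regular with high probability, although each pair meets only once. This gives our main result.

**Theorem 5** *Under (1), a run of BandRank is regular with probability at least $1-50I^{-4}$. Its output $\boldsymbol P^*=\hat F(\Delta\hat{\boldsymbol\mu})$ satisfies the following.*

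*(a) Under $\mathrm A_S(\kappa)$, with $C$ universal,*
$$\frac1{I^2}\,\mathbb E\|\boldsymbol P^*-\boldsymbol P\|^2\le C\kappa^2\,\frac{\log^2I}{I}.$$

*(b) Under $\mathrm A_D(K)$,*
$$\frac1{I^2}\,\mathbb E\|\boldsymbol P^*-\boldsymbol P\|^2\le C_K\,\frac{\log^{3/2}I}{I}.$$

*Both bounds also hold without the expectation in every regular run.*

Part (a) with $\kappa=4LU$ recovers (2) on the PolyRank family. By Theorem 2, $\boldsymbol Q$ is also a simultaneous confidence band for $\boldsymbol P$ under every LST model.

### 4.1. Bilipschitz Functions and Optimality

Let $\mathrm A_L(\kappa)$ denote $\mathrm A_S(\kappa)$ with $G$ linear and nonzero. This covers the setting of Chatterjee and Mukherjee (2019) described in Section 1. It also covers the PolyRank family whenever $F^{-1}(\boldsymbol P)=\Delta\boldsymbol\mu$, an identity used in the proof of (2). Here a simpler method suffices.

Split the items into three nearly equal parts. For each part $H$, score every $i\notin H$ by $\bar Y(\{i\},H)$, and group these items by cutting $[0,1]$ into $\lceil\sqrt I\rceil$ equal bins. Let $\hat p_{ij}=\bar Y(S,T)$, where $S\ni i$ and $T\ni j$ are the groups formed by the first part that contains neither item. This is a variant of the sorted histogram of Chan and Airoldi (2014).

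Next, following PolyRank, minimize $\|\Psi(\hat{\boldsymbol P})-\Delta\boldsymbol x\|$. The minimum is over $\boldsymbol x$ and over all functions $\Psi$ on $[0,1]$ with $\Psi(1-p)=-\Psi(p)$ and slopes in $[1,\kappa]$. Only the values of $\Psi$ at the entries of $\hat{\boldsymbol P}$ matter, so this is a convex quadratic program. Call the minimizer $(\hat{\boldsymbol\mu},\hat\Psi)$, and let $\hat F$ be $\hat\Psi^{-1}$, extended by $0$ and $1$.

**Theorem 6** *Under $\mathrm A_L(\kappa)$, the risk of $\hat F(\Delta\hat{\boldsymbol\mu})$ is at most $C\kappa^4/I$. Conversely, every estimator has risk at least $c/I$ at some model that satisfies $\mathrm A_L(1)$, $\mathrm A_S(1)$ and $\mathrm A_D(16)$. The constants $c,C>0$ are universal.*

Thus Theorem 6 is sharp in $I$, and Theorem 5 is sharp up to logarithms. The lower bound is of a standard kind (see Shah et al., 2017). We prove it to confirm that it applies to these families.

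## 5. Illustrative Examples

**Example 1: Widely spread merits.** For the BTL model, the slope ratio in the bound of Chatterjee and Mukherjee (2019) is $\cosh^2(R/2)$. For the Thurstone model it is $e^{R^2/2}$. Theorem 5(a) applies to both with $\kappa=1$ for every $R$. The same holds for the Laplace, uniform and Cauchy models, and for all mixtures of these.

**Example 2: Noisy sorting.** The function $F(x)=1/2+\lambda\,\mathrm{sign}(x)$ satisfies $\mathrm A_S(1)$. Our bound is uniform in $\lambda$, and it persists when $F$ is mixed with the functions of Example 1. Such mixtures have in general neither bounded slope nor finitely many values.

**Example 3: Random merits.** Draw the merits independently from a density within a constant factor of a symmetric log-concave density $g$. The normal density qualifies, as does any density bounded above and below on a bounded interval. Apply the binomial bounds of Appendix A.5 to the intervals between the $I$-quantiles of the sampling density. This shows that the counting condition of $\mathrm A_D(K)$ holds, for a constant $K$, with probability $1-O(I^{-2})$. Hence the risk is $O(\log^{3/2}I/I)$ for every fixed $F$ with $F(x_0)>1/2$. This includes every strictly increasing $F$, even one that is singular or has a dense set of jumps.

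## 6. Summary and Discussion

An LST model can be fitted efficiently, at nearly the parametric rate, without a parametric form or slope bounds for $F$. It is enough that $F$ is unimodal or that the merits are well spread. Some questions remain.

**Modelling.** We have not obtained this rate when $F$ and the merits are both arbitrary. In that case Theorem 2 still gives a valid error bound, but we do not control its size.

**Computations and Numerics.** The running time is polynomial but large, and the constants are conservative. We have not tested the method numerically.

**Statistics.** We do not know whether an efficient method can avoid the logarithms in Theorem 5. Our guarantees concern the fitted probabilities. In families this broad, $F$ and $\boldsymbol\mu$ need not be separately identifiable.

## Appendix A. Proof of Theorems

We use the following elementary bound twice. For $M$ numbers $X_e\in[0,1]$ and any $h_0>0$,
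$$\sum_eX_e^2\le4Mh_0^2+4\sum_hh^2\,\#\{e:X_e>h\},\tag{8}$$
where $h$ runs over the powers of two in $[h_0,1]$.

### A.1. Proof of Theorem 1

**Proof** Suppose the band contains $F(\Delta\boldsymbol\mu)$. Then $1-q_{ji}>q_{kl}$ forces $\mu_i-\mu_j>\mu_k-\mu_l$, so a large multiple of $\boldsymbol\mu$ solves (3).

Conversely, let $\boldsymbol x$ solve (3). For $y$ in the finite symmetric set $\{x_i-x_j\}$, put
$$F_-(y)=\max\{1-q_{ji}:x_i-x_j\le y\},\qquad F_+(y)=\min\{q_{kl}:x_k-x_l\ge y\}.$$
Both functions are nondecreasing, $F_-\le F_+$ by (3), and $F_-(-y)=1-F_+(y)$. Hence $\hat F=(F_-+F_+)/2$ is nondecreasing and symmetric, and $1-q_{ji}\le\hat F(x_i-x_j)\le q_{ij}$. Interpolate linearly, and let $\hat F$ reach $0$ and $1$ at distance one beyond the extreme differences. ■

### A.2. Proof of Theorem 2

**Proof** In a regular run, (4) gives $\sum_mw_m(p_{jm}-p_{im})>0$, and so $\mu_j>\mu_i$. In particular, compatible lists exist. In (5), every $(u,v)\in S\times T$ then has $p_{uv}\ge p_{ij}$, so $q^V_{ij}\ge p_{ij}$. By Theorem 1, Step 2 succeeds for some $\gamma$. Since $\boldsymbol Q^\gamma\le\boldsymbol Q$ entrywise, $\boldsymbol Q$ contains both $\boldsymbol P$ and $\boldsymbol P^*$. ■

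We record one more consequence of regularity. If $i,j\in E$ and $i\not\prec_Hj$, then every weight vector of $H$ satisfies
$$\sum_{m\in H}w_m(p_{jm}-p_{im})\le2z\|\boldsymbol w\|.\tag{9}$$

### A.3. Proof of Theorem 3

For $\mu_i\le\mu_j$ and $y$ between the extreme merits, put
$$\varphi_{ij}(y)=G(\mu_j-y)-G(\mu_i-y).$$
Then $0\le\varphi_{ij}(\mu_m)\le p_{jm}-p_{im}\le\kappa\varphi_{ij}(\mu_m)$. Oddness and concavity of $G$ give three properties.

- **(P1)** $\varphi_{ij}$ is unimodal. Indeed, it is nondecreasing up to $\mu_i$, nonincreasing from $\mu_j$ on, and concave and symmetric on $[\mu_i,\mu_j]$.
- **(P2)** $\varphi_{ij}\ge G(\mu_j-\mu_i)$ on $[\mu_i,\mu_j]$, by subadditivity.
- **(P3)** An increment of $G$ over an interval of length $r$ is at most $2G(r)$. Hence $\varphi_{ij}\le2G(\mu_j-\mu_i)$ and $|\varphi_{ij}(y)-\varphi_{ij}(y')|\le2G(|y-y'|)$.

Define
$$d_V(i,j)=d_V(j,i)=\sup_{h>0}\ h\,\#\{m\in V:\varphi_{ij}(\mu_m)\ge h\}^{1/2}.$$
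This quantity cannot increase when $V$ or $[\mu_i,\mu_j]$ shrinks. Put $\tau=400z$.

**Lemma 7** *Under $\mathrm A_S(\kappa)$, in a regular run, let $i,j\in V$ have $\mu_i\le\mu_j$. Then $d_V(i,j)\le\tau$ in each of these cases:*

*(i) some child $H$ of $V$ contains neither item and $i\not\prec_Hj$;*

*(ii) the list of $V$ places $j$ before $i$.*

**Proof** We use induction from the leaves. At a leaf, (7) gives $d_V^2\le|V|\le2+8\ell\le\tau^2$. At any other node, a pair in case (ii) is also in case (i). So consider case (i), write $\varphi=\varphi_{ij}$, and suppose that $d_V(i,j)>\tau$.

By (P1), there is an $h\in(0,1]$ for which the interval $J=\{\varphi\ge h\}$ has $h^2n_V(J)>\tau^2$. By (7),
$$n_H(J)\ge n_V(J)/12-9\ell\ge n_V(J)/24.$$
Let $A$ be the set of judges with merit in $J$, so that $h^2|A|>\tau^2/24$. Let $\hat A$ be the shortest block of the list of $H$ that contains $A$, and put $M=|\hat A|$. By (9),
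$$h|A|\le\sum_{m\in\hat A}\varphi(\mu_m)\le2z\sqrt M.\tag{10}$$
It follows that $M\ge2|A|$ and $h\sqrt M>\tau^2/(48z)>8\tau$.

Hence some set $B\subset\hat A$ of at least $M/4$ judges has all its merits on one side of $J$. Suppose they lie above $J$; the other case is symmetric. Let $u$ and $v$ have the largest merits in $A$ and $B$ respectively. The last item $u'$ of $\hat A$ belongs to $A$ and is listed after $v$. By induction,
$$d_H(u,v)\le d_H(u',v)\le\tau.$$
All merits in $B$ lie in $[\mu_u,\mu_v]$, so (P2) gives $G(\mu_v-\mu_u)\le2\tau/\sqrt M$. By (P3), every $m\in B$ then satisfies
$$\varphi(\mu_m)\ge h-4\tau/\sqrt M\ge h/2.$$
Now (10) yields $Mh/8\le2z\sqrt M$. This contradicts $h\sqrt M>8\tau$. ■

**Proof of Theorem 3** Fix a child $H$ of the root. Relabel $E$ as $1,\dots,|E|$ in order of increasing merit, and write $d$ for $d_V$ at the root.

*Step 1: the list is entrywise accurate.* We first show that $d(a,\pi(a))\le\tau$. If $\pi(a)>a$, some position $b>a$ has $\pi(b)\le a$. Then $\pi(b)\not\prec_H\pi(a)$, so Lemma 7 gives $d(a,\pi(a))\le d(\pi(b),\pi(a))\le\tau$. The case $\pi(a)<a$ is symmetric.

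Next let $u\le u'$ satisfy $d(u,u')\le\tau$, and let $v\in E$. Let $\sigma$ be the number of labels from $\min(u,v)$ to $\max(u',v)$. By (P1)–(P3), each of these $\sigma$ items has $\varphi_{uu'}\ge\varphi_{uu'}(\mu_v)/2$. Therefore
$$|p_{uv}-p_{u'v}|=|p_{vu}-p_{vu'}|\le2\kappa\tau/\sqrt\sigma.$$

Put $D=|a-b|>0$. If $|a-\pi(b)|\ge D/2$, apply this bound along the path
$$(\pi(a),\pi(b))\to(a,\pi(b))\to(a,b).$$
Otherwise $|b-\pi(b)|\ge D/2$, and we pass through $(\pi(a),b)$ instead. In both cases the first move has $\sigma\ge D/2$ and the second has $\sigma\ge D$. Thus
$$|p_{\pi(a)\pi(b)}-p_{ab}|\le5\kappa\tau/\sqrt D.\tag{11}$$

*Step 2: coverage.* Every pair of positions $(a',b')$ averaged in (6) has $a'\ge a$, $b'\le b$ and $|a'-b'|\ge D/2$. Since $p_{ab}\le p_{a'b'}$, two applications of (11) give
$$p_{\pi(a)\pi(b)}\le p_{\pi(a')\pi(b')}+13\kappa\tau/\sqrt D.$$
So $\boldsymbol Q^\gamma$ contains $\boldsymbol P$ whenever $\gamma\ge13\kappa\tau$. We take $C_0=5200$.

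*Step 3: width.* For such $\gamma$, if $D\ge4s$ and $s<a,b\le|E|-s$, then (6) and (11) give
$$W^\gamma_{\pi(a)\pi(b)}\le(p_{a+s,b-s}-p_{a-s,b+s})+\frac{4z}s+\frac{4\gamma}{\sqrt D}.$$
These conditions exclude at most $12Is$ pairs. Along each line on which $a+b$ is constant, the bracketed terms telescope to at most $2s$. They are nonnegative and their total is at most $4Is$.

Put $X_{ab}=(W^\gamma_{\pi(a)\pi(b)}-4\gamma/\sqrt D)_+$. Taking $s=\lceil8z/h\rceil$ shows that at most $CIz/h^2$ pairs have $X_{ab}>h$. By (8) with $h_0=I^{-1/2}$, we get $\sum X_{ab}^2\le CIz\ell$. Also $\sum_{a\ne b}\gamma^2/|a-b|\le C\gamma^2I\ell$. The three sets $E\times E$ cover all pairs, so summing over $H$ completes the proof. ■

### A.4. Proof of Theorem 4

**Proof** In this proof constants depend only on $K$. For a node $V$ of depth $t$, put $N=3^{-t}I$. We show by induction from the leaves that
$$\|\boldsymbol W^V\|^2\le\Lambda(N+\ell)\,\ell^{3/2}\tag{12}$$
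for a constant $\Lambda$. Fix a child $H$ and put $E=V\setminus H$. By (7) and $\mathrm A_D(K)$, each $S\in\{V,H,E\}$ satisfies
$$cN\int_Jg-C\ell\le n_S(J)\le CN\int_Jg+C\ell.\tag{13}$$

We will choose large constants $C_1,C_2,C_3,\Lambda$, in this order. If $N\le C_3\ell$, which includes the leaves, then (12) follows from $\|\boldsymbol W^V\|^2\le|V|^2$. So assume $N>C_3\ell$, and put
$$s_*=6C_1\ell,\qquad s^*=C_2z\sqrt N.$$
We take $C_3$ large enough that $s_*\le s^*\le N/1200$.

*Step 1: local counts.* Define $x_1\ge x_0$ by $N\int_{x_1}^\infty g=300s^*$. Call a point, or an item with that merit, *central* if it lies in $[-x_1,x_1]$. Put
$$\rho(x)=Ng(x),\qquad\rho_i=\rho(\mu_i),\qquad\eta=100s^*/\rho(x_1).$$
For central $x$ we have $s^*/\rho(x)\le\eta/100$.

We claim that $g(x_1+\eta)\ge g(x_1)/2$. Otherwise log-concavity would give $\int_{x_1}^\infty g\le2\eta g(x_1)$, whereas this integral equals $3\eta g(x_1)$. The ratio $g(x+\eta)/g(x)$ is nonincreasing in $x$, and $g$ is symmetric and unimodal. Hence $g(y)/g(x)\in[1/2,2]$ whenever $x$ is central and $|y-x|\le\eta$.

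By (13), we can therefore fix $C_1$ so that the following holds. If $x$ is central and $J\subset[x-\eta,x+\eta]$ has length $r\ge C_1\ell/\rho(x)$, then
$$c\,\rho(x)\,r\le n_S(J)\le C\rho(x)\,r\qquad\text{for }S\in\{V,H,E\}.\tag{14}$$
The constants in (14) do not depend on $C_2$.

*Step 2: distant items are ordered.* Let $\nu$ be the Stieltjes measure of $F$. It is symmetric and has mass at most one. For $\mu_k<\mu_{k'}$ and $H'\subset H$,
$$\sum_{m\in H'}(p_{k'm}-p_{km})\ge\int n_{H'}\big((\mu_k-y,\ \mu_{k'}-y)\big)\,d\nu(y).\tag{15}$$

Let $i$ be central. Suppose $k,k'\in E$ have merits within $\eta$ of $\mu_i$ and $\mu_{k'}-\mu_k\ge s^*/\rho_i$. We show that $k\prec_Hk'$. Assume $\mu_i\ge0$; otherwise use $[-x_0,0]$ in place of $[0,x_0]$ below.

Integrating $g(x_0+y)/g(x_0)\le g(y)/g(0)$ over $y\ge0$ gives $g(x_0)\ge g(0)/2$. So for $y\in[0,x_0]$, the point $\mu_i-y$ is central and $\rho(\mu_i-y)\ge\rho_i/2$. By (14), the integrand in (15) with $H'=H$ is then at least $cs^*$. Also $\nu([0,x_0])\ge1/K$. For $C_2$ large, the sum in (15) therefore exceeds $2z\sqrt{|H|}$. Applying (9) to the indicator of $H$ shows that $k\prec_Hk'$.

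*Step 3: radii and widths.* For central $i\in E$, call $r\in[s_*/\rho_i,\eta/4]$ *bad* if some $k,k'\in E$, with merits within $4r$ of $\mu_i$, satisfy $\mu_{k'}-\mu_k\ge r$ and $k\not\prec_Hk'$. The bad radii form a compact set, and by Step 2 they are less than $s^*/\rho_i$. Let $r_i$ be twice the largest bad radius, or $s_*/\rho_i$ if there is none. Then
$$s_*\le\rho_ir_i\le2s^*,$$
and no $r\in[r_i,\eta/4]$ is bad.

For such an $r$, use (14) to pick $k\in E$ with merit in $[\mu_i+3r,\mu_i+4r]$. Every $u\in E$ with merit in $[\mu_i+r,\mu_i+2r]$ satisfies $i\prec_Hu\prec_Hk$. So the set $S$ in (5) has at least $c\rho_ir$ members, all with merit in $[\mu_i,\mu_i+4r]$. The same construction works below $\mu_i$.

Define
$$\Omega_{ij}(r)=\Omega_{ji}(r)=\nu\big([\mu_i-\mu_j-8r,\ \mu_i-\mu_j+8r]\big)\le1.$$
For central $i,j\in E$, $r\in[r_i,\eta/4]$ and $r'\in[r_j,\eta/4]$, applying (5) to $(i,j)$ and $(j,i)$ gives
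$$W^V_{ij}\le\Omega_{ij}(r\vee r')+\frac{Cz}{\sqrt{\rho_ir\,\rho_jr'}}.\tag{16}$$
For arbitrary $j\in E$ we may use the singleton $\{j\}$ in (5), which gives
$$W^V_{ij}\le\Omega_{ij}(r)+\frac{Cz}{\sqrt{\rho_ir}}.\tag{17}$$

We also have, for every $j$ and every $s\in[s_*,2s^*]$,
$$\sum_{i\in E\text{ central}}\Omega_{ij}(s/\rho_i)\le Cs.\tag{18}$$
To see this, fix $y$ and consider the central $i$ with $|\mu_i-\mu_j-y|\le8s/\rho_i$. Let $i_0$ have the smallest $\rho_i$ among them. All their merits lie within $16s/\rho_{i_0}\le\eta$ of $\mu_{i_0}$, so by (14) there are at most $Cs$ of them. Integrating over $y$ with respect to $\nu$ gives (18).

*Step 4: reduction to the radii.* By (13), at most $Cs^*$ items of $E$ are not central. Pairs of such items contribute at most $C(s^*)^2$ to the squared width. For noncentral $j$, (17) with $r=2s^*/\rho_i$ and (18) give
$$\sum_{i\text{ central}}(W^V_{ij})^2\le Cs^*+CNz^2/s^*\le Cs^*.$$
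So all pairs involving a noncentral item contribute at most $C(s^*)^2\le CN\ell$.

For central $i,j$, put $X_{ij}=(W^V_{ij}-\Omega_{ij}(r_i\vee r_j))_+$. Given $h\le1$, let $s=s_*+C'z/h$ with $C'$ large. Then $s\le2s^*$ for $h\ge h_0:=C'/(C_2\sqrt N)$. Applying (16) with $r=r_i\vee(s/\rho_i)$ and $r'=r_j\vee(s/\rho_j)$ gives
$$X_{ij}\le\Omega_{ij}(s/\rho_i)+\Omega_{ij}(s/\rho_j)+h/2.$$
By (18), at most $CNs/h$ pairs have $X_{ij}>h$. By (8), $\sum X_{ij}^2\le CN\ell^{3/2}$. Altogether,
$$\sum_{i,j\in E}(W^V_{ij})^2\le CN\ell^{3/2}+4\sum_i\ \sum_{j:\,r_j\le r_i}\Omega_{ij}(r_i)^2,\tag{19}$$
where the last two sums run over central items of $E$. By (18) with $s=s_*$, the items $i$ with no bad radius contribute at most $CN\ell$ to these sums.

*Step 5: items with a bad radius.* Fix such an $i$, put $r=r_i/2<\eta/100$, and let $k,k'$ witness that $r$ is bad.

For $l\in H$, let $f_l$ be the norm of row $l$ of $\boldsymbol W^H$, and set $f=0$ on $E$. Order $V$ by merit, and let $f^*_i$ be the largest average of $f$ over blocks of consecutive items containing $i$. The discrete maximal inequality of Hardy and Littlewood (1930) states that $\|f^*\|\le C\|f\|$ with $C$ universal. Here $\|f\|=\|\boldsymbol W^H\|$.

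By (14), the lowest and highest thirds of $[\mu_k,\mu_{k'}]$ each contain at least $c\rho_ir$ judges. At most $C\rho_ir$ items of $V$ have merit within $4r$ of $\mu_i$. So we can choose a judge $l$ in the lowest third and a judge $l'$ in the highest third with $f_l+f_{l'}\le Cf^*_i$.

Put $\delta_m=p_{l'm}-p_{lm}\ge0$ for $m\in H$, and let $\boldsymbol w$ be the weight vector attached to $(l,l')$. By Theorem 2,
$$\delta_m\le w_m\le\delta_m+W^H_{lm}+W^H_{l'm}.$$
Since $\delta_m\le p_{k'm}-p_{km}$ and $k\not\prec_Hk'$, inequality (9) gives
$$\|\boldsymbol\delta\|^2\le2z\|\boldsymbol w\|\le2z\,(\|\boldsymbol\delta\|+f_l+f_{l'}).$$
Therefore
$$\|\boldsymbol\delta\|^2\le4z^2+Czf^*_i.\tag{20}$$

Now let $j$ be central with $r_j\le r_i$. Then $\rho_jr\ge s_*/2=3C_1\ell$. Let $H_j$ be the set of judges with merit within $20r$ of $\mu_j$. If $|y-(\mu_i-\mu_j)|\le16r$, the interval $(\mu_l-y,\mu_{l'}-y)$ has length at least $r/3$ and lies within $20r$ of $\mu_j$. Hence (14) and (15) give
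$$\sum_{m\in H_j}\delta_m\ge c\,\rho_jr\,\Omega_{ij}(r_i).$$
Since $|H_j|\le C\rho_jr$, the Cauchy–Schwarz inequality yields
$$\Omega_{ij}(r_i)^2\le\frac C{\rho_jr}\sum_{m\in H_j}\delta_m^2.$$

For a fixed judge $m$, consider those $j$ above for which $m\in H_j$, and let $j_0$ have the smallest $\rho_j$ among them. Their merits lie within $40r\le\eta$ of $\mu_{j_0}$, so there are at most $C\rho_{j_0}r$ of them. The sum of $1/(\rho_jr)$ over them is thus at most $C$. With (20), this gives
$$\sum_{j:\,r_j\le r_i}\Omega_{ij}(r_i)^2\le C\|\boldsymbol\delta\|^2\le C(\ell+zf_i^*).\tag{21}$$

*Step 6: closing the induction.* Insert (21) into (19), use $\sum_if^*_i\le C\sqrt N\,\|\boldsymbol W^H\|$, and sum over the three children. We obtain
$$\|\boldsymbol W^V\|^2\le CN\ell^{3/2}+Cz\sqrt N\sum_H\|\boldsymbol W^H\|\le C(1+\sqrt\Lambda)\,N\ell^{3/2},$$
where the last step uses (12) for the children. The constant $C$ does not depend on $\Lambda$, so (12) holds for $V$ once $\Lambda$ is large. At the root $N=I$, which proves the theorem. ■

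### A.5. Proof of Theorem 5

**Proof** Let $Z$ be binomial with mean $\theta$. Markov's inequality applied to $e^{Z}$ and $e^{-Z}$ gives
$$\mathbb P(Z\ge2\theta+x)\le e^{-x},\qquad\mathbb P(Z\le\theta/2-x)\le e^{-x}.$$
There are at most $5I$ nodes, and intervals select at most $I^2$ distinct sets of items. Taking $x=8\ell$ shows that (7) fails with probability at most $10I^{-5}$.

Now condition on the tree, and fix $V$ and $H$. The weights depend only on outcomes within $H$, while (4) sums outcomes between $E$ and $H$. Given the weights, Hoeffding's inequality bounds the probability of a deviation above $z\|\boldsymbol w\|$ by $2e^{-z^2}=2I^{-9}$.

The sets in (5) and (6) depend only on outcomes involving an item of $H$, while the averages use outcomes within $E$. In the sum of $Y_{uv}-p_{uv}$ over $S\times T$, each unordered pair has coefficient $0$ or $\pm1$, because opposite entries cancel. Given the sets, an average thus deviates by more than $z/\sqrt{|S||T|}$ with probability at most $2e^{-2z^2}$.

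Each pair $(V,H)$ involves at most $4I^4$ sums and averages. A union bound shows that the run is regular with probability at least $1-50I^{-4}$.

In a regular run, the bound in (b) follows from Theorems 2 and 4. For (a), let $\gamma^*$ be the least power of two that is at least $C_0\kappa z$. By Theorems 1 and 3, the algorithm stops at some $\gamma\le\gamma^*$. Hence $\boldsymbol Q^{\gamma^*}$ contains both $\boldsymbol P^*$ and $\boldsymbol P$, and
$$\|\boldsymbol P^*-\boldsymbol P\|^2\le\|\boldsymbol W^{\gamma^*}\|^2\le C\kappa^2I\ell^2.$$
The other runs add at most $50I^{-4}$ to the risk. ■

### A.6. Proof of Theorem 6

**Proof** *Upper bound.* Rescale the merits so that the slopes of $F$ on $[-R,R]$ lie in $[1/\kappa,1]$. Fix a part $H$, and let $e_i$ be the score of $i$ minus its mean. Then $\mathbb Ee_i^2\le C/I$. The mean scores of $i$ and $k$ differ by at least $|\mu_i-\mu_k|/\kappa$. So two items in the same group satisfy
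$$|\mu_i-\mu_k|\le\kappa\,(|e_i|+|e_k|+I^{-1/2}).$$
Since $F$ is 1-Lipschitz on $[-R,R]$, replacing $\boldsymbol P$ by its averages over pairs of groups causes a squared error of at most $C\kappa^2I(1+\sum_ie_i^2)$. The expectation of this is at most $C\kappa^2I$.

The groups are independent of the outcomes being averaged. Each of the $\lceil\sqrt I\rceil^2$ pairs of groups therefore adds at most $1/4$ to the expected squared error. Summing over the three parts gives $\mathbb E\|\hat{\boldsymbol P}-\boldsymbol P\|^2\le C\kappa^2I$.

The remaining step is the argument of Oliveira et al. (2018, Theorem 4). Let $\Psi$ be the inverse of $F|_{[-R,R]}$, extended to $[0,1]$ with slope one. It is feasible, and $\hat F$ is 1-Lipschitz. Writing $\boldsymbol P^*=\hat F(\Delta\hat{\boldsymbol\mu})$, we have
$$\|\boldsymbol P^*-\hat{\boldsymbol P}\|\le\|\Delta\hat{\boldsymbol\mu}-\hat\Psi(\hat{\boldsymbol P})\|\le\|\Psi(\boldsymbol P)-\Psi(\hat{\boldsymbol P})\|\le\kappa\|\hat{\boldsymbol P}-\boldsymbol P\|.$$
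The triangle inequality gives the upper bound.

*Lower bound.* Take $F(x)=1/2+x/4$ on $[-2,2]$ and
$$\mu_i=\frac iI-\frac12+\frac{\varepsilon_i}{2\sqrt I},$$
where $\varepsilon_i\in\{0,1\}$ for even $i\le I/2$ and $\varepsilon_i=0$ otherwise. All these models satisfy the three assumptions, with $g$ uniform on $[-1/2,1/2]$. All their probabilities lie in $[1/4,3/4]$.

Flipping one $\varepsilon_i$ changes $I-1$ Bernoulli means by $1/(8\sqrt I)$ each, so the Kullback–Leibler divergence is at most $1/12$. The columns $j>I/2$ alone show that $\|\boldsymbol P_\varepsilon-\boldsymbol P_{\varepsilon'}\|^2$ is at least $1/128$ times the Hamming distance between $\varepsilon$ and $\varepsilon'$. There are $\lfloor I/4\rfloor$ free coordinates. Assouad's lemma (Tsybakov, 2009, Chapter 2) now gives $\max_\varepsilon\mathbb E\|\tilde{\boldsymbol P}-\boldsymbol P_\varepsilon\|^2\ge cI$ for every estimator $\tilde{\boldsymbol P}$. ■
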